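# CREDIBLE BALLS UNDER ARBITRARY PRIORS: FREQUENTIST VALIDITY THROUGH TUNING

Claude

*Autonomous unpublished manuscript*

The frequentist coverage of $L^2$ credible balls is studied without structural assumptions on the prior. Our main result concerns exponential family regression. Every prior has an explicit tuned version, built without the responses, whose ordinary credible ball covers the truth with prescribed probability at a finite sample size. This holds for every truth that meets an approximation condition and a weak prior mass condition. The ball is not inflated, and its radius obeys an oracle inequality that needs no entropy condition. We obtain fully Bayesian, honest and minimax adaptive credible balls in Gaussian and logistic regression, both over a window $[s,2s)$ of smoothness classes and over all self-similar classes. In the Gaussian sequence model we also find a phase transition for superharmonic priors. Enlarging credible balls by any factor above $\sqrt2$ turns all of them into confidence balls, uniformly in the dimension, the prior and the truth. No factor below $\sqrt2$ does so.

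*AMS subject classifications:* Primary 62G15; secondary 62C10, 62G08.
*Keywords and phrases:* adaptive confidence set, credible ball, exponential family regression, superharmonic prior, tuning prior.

## 1. Introduction

A ball that carries most of a nonparametric posterior need not contain the true parameter, as Cox [8] and Freedman [10] showed. Shang and Cheng [23] attributed this to the rigidity of the prior. They introduced *tuning priors*, which are Gaussian measures tilted by a roughness penalty. In general regression models they proved that the coverage of a credible ball tends to one when the tuning parameter matches the smoothness of the truth, and they called this the weak Bernstein-von Mises (BvM) phenomenon. In the sequence model they showed that a mismatch can send the coverage to zero. We ask how far their idea reaches. Can an *arbitrary* prior be tuned so that its credible balls are valid, with the tuning parameter chosen by Bayes' rule?

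Earlier coverage results concern particular families of priors. For Gaussian priors with estimated regularity, Szabó, van der Vaart and van Zanten [25] obtain coverage on polished tail classes after a blow-up of the radius. The factor depends on unknown constants of the class, a drawback stressed by Nickl [17]; see also [5]. For sieve priors in general models, Rousseau and Szabó [21] use a factor $\sqrt{\log n}$. Frequentist balls can be honest and adaptive over a smoothness window $[s,2s]$ with no tail condition [6, 20]. However, a hyper-prior on the regularity cannot achieve this with any blow-up factor, and the remedy in [26] is an inflated, risk-based empirical Bayes ball. Inflation is avoided in [7, 19] by passing to a weaker norm. The closest result to ours is the recent preprint [2]. It constructs honest adaptive balls over a restricted class from deep neural network posteriors, and realizes them as credible balls of a perturbed prior.

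We first treat the Gaussian sequence model and the simplest tuning, which adds white noise of unknown variance to a given prior. The result is a superharmonic prior. We prove that, for every superharmonic prior and every truth, all credible balls of high credibility cover the truth after a blow-up by any factor larger than $\sqrt2$. This constant is sharp. We also give a prior for which the uninflated ball has coverage tending to zero, so that added noise alone does not answer our question.

Our main theorem answers it in exponential family regression. Each prior determines a penalty, as a Gaussian prior determines a spline penalty. We tilt by this penalty and add a perturbation whose conditional posterior is exactly Gaussian, even in logistic regression. The tuning parameter is the size of the perturbation. Its conditional posterior is a truncated normal law centered at a multiple of a penalized residual sum of squares. The weak BvM phenomenon then holds in a finite-sample form, whatever the initial prior.

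Several ideas are borrowed. Superharmonic priors are due to Stein [24], and the mixtures used here to George [11]. Formulas (2.22)–(2.23) of [9] imply that their posterior variance dominates the loss on average. Added white noise is the "nugget" of computer experiments [14]. Our integration by parts is in the spirit of the Ghirlanda–Guerra identities [12]. Bounding the loss by a penalized criterion goes back to [4, 27], and estimating it from residuals to [16, 3, 20, 18].

Section 2 deals with the sequence model. Section 3 describes the regression model and its tuning prior. Section 4 states the main theorem and applies it to adaptive inference. The proofs follow the references. Throughout, $|\cdot|$ is the Euclidean norm, $u\cdot v$ the inner product, and $\mathbb B(c,r)$ a closed ball.

## 2. Gaussian Sequence Model

We observe
$$Y=\theta+\epsilon,\qquad \epsilon\sim N(0,I_K),\quad K\ge3, \tag{2.1}$$
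with true mean $\theta_0$. After rescaling, this describes $K$ coordinates of the white noise model. It also describes Gaussian regression with known variance at any $K$ design points.

### 2.1. Tuning Prior I

Let $\nu$ be any probability measure on $\mathbb R^K$, called the *base prior*.

**T1.** $\theta=\eta+\sqrt t\,Z$, where $\eta\sim\nu$, $Z\sim N(0,I_K)$, and the tuning parameter $t$ has the flat prior on $(0,\infty)$.

Let $\phi_t$ be the density of $N(0,tI_K)$. Prior T1 has the locally integrable density $\pi=\int_0^\infty \nu*\phi_t\,dt$, which satisfies
$$\pi*\phi_s\le\pi\qquad\text{for all }s>0. \tag{2.2}$$
We call any nonzero, locally integrable density satisfying (2.2) *superharmonic*. Its posterior $\Pi(\cdot|Y)$ is proper. Under T1, with $b=1/(1+t)\in(0,1)$,
$$\Pi(d\eta,db|Y)\propto b^{K/2-2}e^{-b|Y-\eta|^2/2}\,\nu(d\eta)\,db,\qquad \theta\,|\,\eta,b,Y\sim N\big(b\eta+(1-b)Y,\,(1-b)I_K\big). \tag{2.3}$$

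Let $F(L,\alpha)$ be the event that *some* ball $\mathbb B(c,r)$ has posterior mass at least $1-\alpha$ while $\theta_0\notin\mathbb B(c,Lr)$. The center $c$ is unrestricted.

**Theorem 2.1.** *Consider model (2.1).*

*(1). If $L>\sqrt2$, there are $C,\gamma>0$ depending only on $L$ such that*
$$P_{\theta_0}\big(F(L,\alpha)\big)\le C\alpha^\gamma$$
*for every $K\ge3$, every superharmonic prior, every $\theta_0\in\mathbb R^K$ and every $\alpha\in(0,1)$.*

*(2). If $L<\sqrt2$, then for every $\alpha\in(0,1)$ the supremum of $P_{\theta_0}(F(L,\alpha))$ over $K$, $\theta_0$ and priors T1 equals one.*

Thus Stein's condition for minimax estimation also rules out overconfident credible balls. Geometrically, the posterior is rarely concentrated in a cone with vertex at the truth and with a fixed half-angle below $45^\circ$.

### 2.2. Contraction and Uninflated Balls

The tuning preserves the rates given by the conditions of Ghosal, Ghosh and van der Vaart [13], up to an additive term $\sqrt K$. No ball that is honest over $\mathbb R^K$ can avoid this term [16, 3].

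**Proposition 2.2.** *Let $K\to\infty$ and $\Delta=\Delta_K\ge\log K$. Suppose that $\nu(|\eta-\theta_0|^2\le\Delta)\ge e^{-\Delta}$. Suppose also that a union $\Theta$ of at most $e^{\Delta}$ balls of radius $\sqrt\Delta$ satisfies $\nu(\Theta^c)\le e^{-5\Delta}$. Then a draw $\theta$ from the posterior under T1 satisfies $|\theta-\theta_0|^2=O_P(\Delta+\sqrt K)$.*

The blow-up cannot simply be omitted, even for the usual center.

**Proposition 2.3.** *There are base priors $\nu_K$ with the following property under T1 and $\theta_0=0$. For every $\alpha\in(0,1)$, the $(1-\alpha)$ credible ball centered at the posterior mean has coverage tending to zero as $K\to\infty$.*

In this example the posterior selects the atom of $\nu_K$ that best fits the noise, and the residuals then understate the error. A universal tuning must therefore account for the complexity of the selected point. The next section does this.

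## 3. Nonparametric Regression Model

Let $x_1,\dots,x_n$ be fixed design points in any set, and identify a function $f$ with the vector $(f(x_i))_{i\le n}$. Put $\|f\|_n^2=|f|^2/n$. The responses are independent, and $Y_i$ has density $\exp\{yf_i-A(f_i)\}$ with respect to a fixed measure. The log-likelihood is
$$\ell(f)=Y\cdot f-\mathcal A(f),\qquad \mathcal A(f)=\sum_{i=1}^nA(f_i).$$
We write $f_0$ for the truth and $\mu_0=\dot A(f_0)$ for its mean vector, with $\dot A$ applied coordinatewise.

**Assumption A1.** The function $A$ is finite and $0<\ddot A\le1$ on $\mathbb R$. There are a closed interval $\mathcal I$ and constants $\kappa\in(0,1]$, $\kappa_3\ge0$ such that $\ddot A\ge\kappa$ and $|A^{(3)}|\le\kappa_3$ on $\mathcal I$. Moreover, $f_0\in\mathcal I^n$.

**Example 3.1.** Gaussian regression satisfies A1 with $\mathcal I=\mathbb R$, $\kappa=1$ and $\kappa_3=0$. Logistic regression satisfies it with any compact $\mathcal I$. After rescaling, so does every exponential family with bounded $\ddot A$.

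Let the base prior $\nu$ be any probability measure on $\mathcal I^n$. A prior on $\mathbb R^n$ can be clipped to $\mathcal I^n$, which only moves it closer to $f_0$. For $\xi\in\mathbb R^n$ define
$$R(\xi)=-\log\int e^{-|f-\xi|^2/2}\,\nu(df),\qquad \nu_\xi(df)=e^{R(\xi)-|f-\xi|^2/2}\,\nu(df), \tag{3.1}$$
and the local averages
$$\eta_\xi=\int f\,\nu_\xi(df),\qquad \mu_\xi=\int\dot A(f)\,\nu_\xi(df).$$
The function $R$ is the penalty determined by $\nu$. Its value at the truth measures prior mass:
$$\nu(\|f-f_0\|_n\le\varepsilon)\ge e^{-n\varepsilon^2}\quad\text{implies}\quad R(f_0)\le\tfrac32n\varepsilon^2. \tag{3.2}$$

Next we choose the directions in which noise is added. Fix $\delta\in(0,1/2)$ and a finite family $\mathcal P$ of nonzero orthogonal projections in $\mathbb R^n$. Put $x=\log(6|\mathcal P|/\delta)$ and $P^\perp=I_n-P$.

**Assumption A2.** We are given a measurable map $g\mapsto P_g$ from $\mathbb R^n$ to $\mathcal P$, with $K_g=\operatorname{rank}P_g$. We are also given a function $\rho$ on $\mathbb R^n$ such that $\sqrt\rho$ is 1-Lipschitz and
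$$\rho(g)\ge\sqrt{K_gx}+x+\kappa_3^2\sum_{i=1}^n(P_g)_{ii}^2. \tag{3.3}$$

The simplest choice is one projection and a constant $\rho$. For a given $\xi$ we abbreviate $\eta=\eta_\xi$, $\mu=\mu_\xi$, $P=P_\mu$ and $K=K_\mu$, and we set
$$J=R(\xi)+\rho(\mu),\qquad \Gamma=|P^\perp\mu|^2-\sum_{i=1}^nP_{ii}\ddot A(\eta_i)+\lambda J.$$
Here $\lambda$, and $M$ below, are the constants in (S.10). They depend only on $\kappa$.

**T2.** $f=\eta+v$, where $\xi$, the tuning parameter $a\in(0,1/M)$ and $v$ have the joint prior
$$\exp\Big\{-\lambda J+\frac{a\Gamma}2-\frac{Ka^2}{4M}\Big\}\;e^{\mathcal A(\eta+v)-\mathcal A(\eta)-\mu\cdot v}\;N(0,aP)(dv)\,da\,\nu(d\xi). \tag{3.4}$$

This measure does not involve the responses. It is finite when $\mathcal I$ is bounded, because $\ddot A\le1$ and $a<1/M<1$.

To see the link with [23], take Gaussian regression with $P=I_n$, constant $\rho$ and $\nu=N(0,\Sigma)$. Then $\eta=\Sigma(I_n+\Sigma)^{-1}\xi$ is a smoothed draw, and $R(\xi)$ equals $\frac12\eta^\top(\Sigma^{-1}+\Sigma^{-2})\eta$ up to a constant. Given $a$, the vector $\eta$ therefore follows a Gaussian measure tilted by a roughness penalty, as in Lemma 3.2 of [23].

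The next lemma expresses the posterior through a penalized likelihood for every base prior. Define the penalized residual sum of squares
$$T=T(\xi)=|PY-\mu|^2-\sum_{i=1}^nP_{ii}\ddot A(\eta_i)+\lambda J. \tag{3.5}$$

**Lemma 3.2.** *Under T2 the posterior is proper, and*
$$\Pi(d\xi,da|Y)\propto\exp\Big\{\ell(\eta)-\lambda J+\frac{aT}2-\frac{Ka^2}{4M}\Big\}\,da\,\nu(d\xi),\qquad f\,|\,\xi,a,Y\sim N\big(\eta+aP(Y-\mu),\,aP\big).$$
*In particular, given $\xi$ and $Y$, the law of $a$ is $N(MT/K,\,2M/K)$ conditioned on $(0,1/M)$.*

## 4. Weak Bernstein-von Mises Theorem for Arbitrary Priors

### 4.1. Main Theorem

Let $\hat f$ be the posterior mean under T2. The ordinary credible ball is
$$C_n(\alpha)=\{f:\|f-\hat f\|_n\le r_n(\alpha)\},\qquad \Pi(C_n(\alpha)|Y)=1-\alpha.$$
Define the oracle quantity $\mathcal O=R(f_0)+\rho(\mu_0)$.

**Condition (S).** For every $g\in\mathbb R^n$,

(i) $|P_g^\perp\mu_0|^2\le\frac14|g-\mu_0|^2+\rho(g)$;

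(ii) $K_g\ge M^3\mathcal O$ whenever $|g-\mu_0|^2\le M\mathcal O$.

For one projection of rank $K$ and a constant $\rho$, this reduces to $|P^\perp\mu_0|^2\le\rho$ and $\mathcal O\le K/M^3$. The first inequality is a minimal smoothness requirement. The second says that the prior mass bound is better than the risk of fitting $K$ free parameters.

**Theorem 4.1.** *Let Assumptions A1 and A2 hold, and let $n$, the design and the base prior $\nu$ be arbitrary. If $f_0$ satisfies Condition (S), then with $P_{f_0}$-probability at least $1-\delta$,*
$$f_0\in C_n(\alpha)\quad\text{and}\quad r_n(\alpha)^2\le C\,\frac{R(f_0)+\rho(\mu_0)}n\qquad\text{for all }\alpha\in[\delta,1-\delta]. \tag{4.1}$$
*The constant $C$ depends only on $\kappa$. In particular, $P_{f_0}(f_0\in C_n(\alpha))\ge1-\alpha$ for each such $\alpha$.*

The proof has three steps. First, uniformly in $\xi$, both the penalized likelihood and $T$ are comparable to $|\eta-f_0|^2+J$. Second, this quantity is never below $\mathcal O/9$, and its posterior mean is of order $\mathcal O$. Third, by Lemma 3.2 the posterior spread is of order $M\mathcal O$, while the squared error of $\hat f$ is of order $\mathcal O$.

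By (3.2), any rate that $\nu$ attains in the prior mass condition carries over to the radius, up to the term $\rho(\mu_0)/n$. This applies equally to Gaussian process, sparse, tree and neural network priors.

**Remark 4.1.** Prior T2 is deliberately overdispersed, and $M$ does inside the prior part of the work of a blow-up factor. Unlike the factors in [25, 21], it depends on neither the base prior, the class of truths nor $n$. The dispersion also responds to lack of fit, which no external factor can do [26]. The balls are conservative, and we do not claim that their coverage converges to $1-\alpha$. Our constants are far too large for practical use.

### 4.2. Adaptive Credible Regions

We now take $\delta=1/n$. The first application needs no smoothness.

**Corollary 4.2.** *In Gaussian regression, take $\mathcal P=\{I_n\}$ and $\rho=\sqrt{nx}+x$. There are absolute constants $c,C,n_0>0$ with the following property. If $n\ge n_0$ and $R(f_0)\le cn$, then with probability at least $1-1/n$, for all $\alpha\in[1/n,1-1/n]$,*
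$$f_0\in C_n(\alpha),\qquad r_n(\alpha)^2\le C\Big(\frac{R(f_0)}n+\sqrt{\frac{\log n}n}\Big).$$

If $\nu$ comes from a fixed prior on continuous functions, then $R(f_0)=o(n)$ for every $f_0$ in its sup-norm support. Hence, after tuning, the undercoverage found in [8, 10] occurs at no point of the support. The corollary also covers the example in Proposition 2.3.

We return to the general model. Let $e_1,\dots,e_n$ be an orthonormal basis of $\mathbb R^n$. For $k=1,2,4,\ldots\le n$, let $P_k$ project onto the first $k$ vectors, and assume that $\max_i(P_k)_{ii}\le b_0k/n$ for a fixed $b_0$. Define
$$\mathcal F_s(B)=\big\{f\in\mathcal I^n:\ \|\dot A(f)\|_n^2\le B,\ \ \|P_k^\perp\dot A(f)\|_n^2\le Bk^{-2s}\text{ for all }k\big\}.$$
For the trigonometric basis at equispaced points, these classes contain the $\mathcal I$-valued functions in periodic Hölder balls of order $s$. The self-similar subclass $\mathcal G_s(B)$ requires in addition that
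$$\|P_k^\perp\dot A(f)\|_n^2\ge B^{-1}k^{-2s}\qquad\text{for all dyadic }k\le n^{1/(2s+1)}.$$

We also use a default prior $\nu_*$. Draw $k\in\{1,2,4,\dots\}$ and $p\in\{1,2,\dots\}$ with probability $2^{-p}/(2k)$. Form $\sum_j(k/j)^pZ_je_j$ with independent standard normal $Z_j$, clip its coordinates to $\dot A(\mathcal I)$, and apply $\dot A^{-1}$. In the next two results the base prior is $(\nu+\nu_*)/2$, where $\nu$ is arbitrary.

**Corollary 4.3.** *Fix $s_0\ge1/2$. Take $\mathcal P=\{P_K\}$, where $K$ is the largest power of two not exceeding $n^{2/(4s_0+1)}$, and let $\rho$ equal the right side of (3.3). For every $B>0$, $\alpha\in(0,1)$ and all large $n$,*
$$\inf_{f_0\in\mathcal F_{s_0}(B)}P_{f_0}\Big(f_0\in C_n(\alpha),\ \ r_n(\alpha)\le C\sqrt{R(f_0)/n}+Cn^{-\frac{2s_0}{4s_0+1}}(\log n)^{1/4}\Big)\ge1-\frac1n.$$
*On $\mathcal F_s(B)$ with $s_0\le s<2s_0$, the bound on the radius is $O(n^{-s/(2s+1)})$.*

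In the Gaussian model the term $n^{-2s_0/(4s_0+1)}$ is unavoidable, so the window cannot extend beyond $2s_0$ [6, 20]. Letting the projection depend on $\xi$ gives full adaptation on self-similar classes.

**Corollary 4.4.** *Take $\mathcal P=\{P_k\}$ and*
$$\rho(g)=\max\Big\{x^2,\ \min_k\big(k+|P_k^\perp g|^2\big)\Big\}.$$
*Let $P_g=P_k$ for the largest $k$ with $\sqrt{kx}+x+\kappa_3^2b_0k^2/n\le\rho(g)$. For every $s,B>0$ there is a constant $C$ such that, for every $\alpha\in(0,1)$ and all large $n$,*
$$\inf_{f_0\in\mathcal G_s(B)}P_{f_0}\Big(f_0\in C_n(\alpha),\ \ r_n(\alpha)\le Cn^{-s/(2s+1)}\Big)\ge1-\frac1n.$$

The prior in Corollary 4.4 depends on neither $s$ nor $B$, and the radius has no logarithmic factor.

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

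[2] Adaptive deep credible sets (2026). Preprint, arXiv:2612.34116.

[3] Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528–551.

[4] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.

[5] Belitser, E. (2017). On coverage and local radial rates of credible sets. *Ann. Statist.* **45**, 1124–1151.

[6] Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202–228.

[7] Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein-von Mises theorems in Gaussian white noise. *Ann. Statist.* **41**, 1999–2028.

[8] Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21**, 903–923.

[9] Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.* **27**, 61–81.

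[10] Freedman, D. (1999). On the Bernstein-von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27**, 1119–1140.

[11] George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14**, 188–205.

[12] Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* **31**, 9149–9155.

[13] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

[14] Gramacy, R. B. and Lee, H. K. H. (2012). Cases for the nugget in modeling computer experiments. *Stat. Comput.* **22**, 713–722.

[15] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

[16] Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–1008.

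[17] Nickl, R. (2015). Discussion of "Frequentist coverage of adaptive nonparametric Bayesian credible sets". *Ann. Statist.* **43**, 1429–1436.

[18] Nickl, R. and Szabó, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Process. Appl.* **126**, 3913–3934.

[19] Ray, K. (2017). Adaptive Bernstein-von Mises theorems in Gaussian white noise. *Ann. Statist.* **45**, 2511–2536.

[20] Robins, J. and van der Vaart, A. W. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.

[21] Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48**, 2155–2179.

[22] Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

[23] Shang, Z. and Cheng, G. (2014). Nonparametric Bernstein-von Mises phenomenon: a tuning prior perspective. arXiv:1411.3686, version of November 2014.

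[24] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[25] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43**, 1391–1428.

[26] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Honest Bayesian confidence sets for the $L^2$-norm. *J. Statist. Plann. Inference* **166**, 36–51.

[27] Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.

# Supplement: Proofs

We use four standard facts.

- *Anderson's inequality* [1]. For a centered Gaussian vector $Z$ and any $c$, $P(|Z+c|\le r)\le P(|Z|\le r)$.
- *Chi-square tails* [15]. Each of the events $\{\chi^2_K\le K-2\sqrt{Kt}\}$ and $\{\chi_K^2\ge K+2\sqrt{Kt}+2t\}$ has probability at most $e^{-t}$.
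- *The variational formula.* We have $-\log\int e^{-\Psi}d\nu=\min_Q\{\int\Psi\,dQ+\mathrm{KL}(Q\|\nu)\}$, and the minimum is attained at $dQ\propto e^{-\Psi}d\nu$.
- *The Hanson–Wright inequality* [22]. Suppose $\epsilon$ has independent coordinates with $Ee^{u\epsilon_i}\le e^{u^2/2}$ for all $u$, and $P$ is an orthogonal projection of rank $K$. Then $\big||P\epsilon|^2-E|P\epsilon|^2\big|\le C_0(\sqrt{Kx}+x)$ with probability at least $1-2e^{-x}$, where $C_0\ge1$ is an absolute constant.

## S.1. Proofs in Section 2.1

Translation preserves (2.2), so we take $\theta_0=0$. Write $\langle\cdot\rangle$ for posterior expectation given $Y=y$, and put $D=|y-\theta|^2$. In this section $C,C',C_2,C_3$ denote absolute constants.

**Lemma S.1.** *For $0<a\le1/2$ and every Borel set $B$,*
$$\Pi(B|y)\ge e^{-Ka^2/2}\Big\langle e^{a(D-K)/2}\,N\big((1-a)\theta+ay,\,aI_K\big)(B)\Big\rangle. \tag{S.1}$$
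*Moreover, $\langle D\rangle\le K$ and $\langle(D-K)_+\rangle\le C\sqrt K$. If $\Pi(B|y)=e^{-l}$, then*
$$\langle D-K\,|\,B\rangle\le3\sqrt{Kl}+6l. \tag{S.2}$$

*Proof.* Put $s=a/(1-a)$. Then
$$\phi_1(y-\theta')\,\phi_s(\theta'-\theta)=(1-a)^{K/2}e^{aD/2}\,\phi_1(y-\theta)\,\phi_a\big(\theta'-(1-a)\theta-ay\big).$$
Insert $\pi\ge\pi*\phi_s$ into $\int_B\phi_1(y-\theta')\pi(\theta')\,d\theta'$, and use $\log(1-a)\ge-a-a^2$. This gives (S.1).

With $B=\mathbb R^K$ we get $\langle e^{a(D-K)/2}\rangle\le e^{Ka^2/2}$. Jensen's inequality then gives $\langle D-K|B\rangle\le2l/a+Ka$. The choice $a=\min(1/2,\sqrt{l/K})$ yields (S.2), and letting $a\to0$ with $l=0$ yields $\langle D\rangle\le K$. Finally, apply (S.2) to $B=\{D>K\}$ and multiply by $e^{-l}$. $\square$

Fix $L>\sqrt2$ and put
$$\tau=\sqrt{1-L^{-2}}>1/\sqrt2,\qquad \varepsilon=1-\frac1{2\tau^2}\in(0,\tfrac12),\qquad\beta=\frac\varepsilon{18}.$$
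For a unit vector $e$ let $B_e=\{\theta:\theta\cdot e<\tau|\theta|\}$, the complement of a cone. Define
$$q(y)=\min_{|e|=1}\Pi(B_e|y).$$
The minimum is attained because the posterior has a density. A ball $\mathbb B(c,r)$ with $|c|>Lr$ is disjoint from $B_{c/|c|}$. Hence
$$F(L,\alpha)\subset\{q(Y)\le\alpha\}. \tag{S.3}$$

Let $g$ and $\Sigma$ be the posterior mean and covariance, so that $\nabla g=\Sigma$. Set
$$V=\operatorname{tr}\Sigma,\qquad h=y\cdot g,\qquad w=(K-|y|^2)_++\sqrt K,\qquad H=h+\tfrac\beta2|g|^2+w.$$
Expanding $D$ gives
$$2y\cdot\theta\ge|\theta|^2-w-(D-K). \tag{S.4}$$
Take posterior means and use $|y-g|^2\le\langle D\rangle\le K$. This gives
$$|g|^2+V+w\le2H,\qquad|h|\le H,\qquad H\ge\sqrt K/2,\qquad|y|^2\le2K+4H. \tag{S.5}$$

**Lemma S.2.** *For all $y$, $\log(1/q)\le C_2\min(H,H^2/K)$.*

*Proof.* We have $\langle|\theta|^2\rangle\le2H$ and $K-\langle D\rangle\le w+2h\le4H$. By Lemma S.1, it follows that $\langle(K-D)_+\rangle\le CH$. By Markov's inequality, the set $G=\{|\theta|^2\le8H,\ D\ge K-C'H\}$ has posterior mass at least $1/2$. Therefore (S.1) gives
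$$\Pi(B_e|y)\ge\tfrac12e^{-Ka^2/2-C'aH/2}\inf_{\theta\in G}N(m,aI_K)(B_e),\qquad m=(1-a)\theta+ay.$$
On $G$, (S.5) gives $|m|^2\le18H+4a^2K$.

Suppose first that $H\le K/2000$, which forces $K\ge10^6$. Take $a=50H/K\le1/40$. Then $|m|^2\le23H\le aK/2$. Let $\theta'\sim N(m,aI_K)$. With probability at least $1/2$ we have $\theta'\cdot e\le|m|$. Independently, by Anderson's inequality, the component of $\theta'$ orthogonal to $e$ has squared norm at least $aK/2$ with probability at least $1/2$. When both events occur, $\theta'\cdot e\le|\theta'|/\sqrt2$, so $\theta'\in B_e$. Since $H^2/K\ge1/4$, we get $\log(1/q)\le CH^2/K$.

Suppose next that $H>K/2000$. Take $a=1/2$. The set $B_e$ contains the half-space $\{\theta\cdot e<0\}$, whose $N(m,aI_K)$-measure is at least $e^{-C(1+|m|^2)}$. Hence $\log(1/q)\le CH$, and also $H\le2000H^2/K$. $\square$

**Proof of Theorem 2.1.** *Proof of Part (1).* Consider the vector fields
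$$u=y+\beta g,\qquad X=(q+\alpha)^{-\gamma}\,u/H,$$
where $\gamma\in(0,1]$ will be chosen later. For each $e$ we have $|\nabla_y\Pi(B_e|y)|\le\sqrt V$. Thus $q$ and $X$ are locally Lipschitz, and almost everywhere $y\cdot X-\operatorname{div}X=(q+\alpha)^{-\gamma}\mathcal B$, where
$$\mathcal B=\frac{|y|^2-K}H+\be\frac{h-V}H+\frac{u\cdot\nabla H}{H^2}+\gamma\frac{u\cdot\nabla q}{(q+\alpha)H}$$
and the coefficient of the second term is $\beta$. The first term is at least $-w/H$. We bound the other three from below. Put $U=u\cdot\theta$ and $\sigma=(u^\top\Sigma u)^{1/2}/H$, so that $U$ has posterior standard deviation $\sigma H$.

*The term involving $\nabla H$.* We have $\nabla H=g+\Sigma u-2y\,1\{|y|^2<K\}$. By (S.5), $u\cdot\nabla H\ge u^\top\Sigma u-3H-2K$. Since $1\le K\le w^2\le2wH$,
$$\frac{u\cdot\nabla H}{H^2}\ge\sigma^2-\frac{7w}H. \tag{S.6}$$

*The term involving $\nabla q$.* From (S.4), (S.5) and $2g\cdot\theta\ge-|g|^2-|\theta|^2$,
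$$2U\ge(1-\beta)|\theta|^2-2\beta H-w-(D-K),\qquad\langle U\rangle=h+\beta|g|^2\le(1+\beta)H. \tag{S.7}$$
Let $e$ attain the minimum defining $q(y)$. If $q$ is differentiable at $y$, its gradient equals that of $\Pi(B_e|\cdot)$, since the latter function touches $q$ from above at $y$. By (S.7), (S.2) and Lemma S.2,
$$u\cdot\nabla q=q\big(\langle U|B_e\rangle-\langle U\rangle\big)\ge-CqH. \tag{S.8}$$

*The term involving $h-V$.* As $\beta\le1/4$, (S.7) gives $|\theta|^2\le r^2+W$, where
$$r^2=2(1+4\beta)H,\qquad W=4(U-\langle U\rangle)_++2w+2(D-K)_+.$$
Note that $\langle W\rangle\le2\sigma H+Cw$. Put $c=re/(2\tau)$. For $\theta\notin B_e$,
$$|\theta-c|^2\le|\theta|^2-r|\theta|+|c|^2\le|c|^2+W.$$
For $\theta\in B_e$ we use $|\theta-c|^2\le3r^2+2W$. Since $V\le\langle|\theta-c|^2\rangle$,
$$\frac VH\le\frac{1+4\beta}{2\tau^2}+12q+4\sigma+\frac{Cw}H.$$
Also $h/H\ge1-\beta-w/H$. Consequently
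$$\frac{h-V}H\ge\varepsilon-5\beta-12q-4\sigma-\frac{Cw}H. \tag{S.9}$$

Combine (S.6), (S.8) and (S.9), and use $\sigma^2-4\beta\sigma\ge-4\beta^2$. For some $C_3\ge1$ we obtain
$$\mathcal B\ge\beta(\varepsilon-9\beta)-C_3\Big(q+\frac wH+\gamma\Big)=\frac{\varepsilon^2}{36}-C_3\Big(q+\frac wH+\gamma\Big).$$
In particular, $\mathcal B\ge-4C_3$. Moreover, $|X|\le C\alpha^{-\gamma}(1+|y|)$. Gaussian integration by parts with smooth cutoffs, followed by Fatou's lemma, therefore gives
$$E\big[(q+\alpha)^{-\gamma}\mathcal B\big]\le0.$$

Now put
$$\varepsilon_0=\frac{\varepsilon^2}{216C_3},\qquad \gamma=\min\Big\{\varepsilon_0,\frac{\varepsilon_0^2}{16C_2}\Big\},\qquad\Omega=\{q\le\varepsilon_0,\ w\le\varepsilon_0H\}.$$
On $\Omega$ we have $\mathcal B\ge\varepsilon^2/72$. Therefore
$$\frac{\varepsilon^2}{72}E\big[(q+\alpha)^{-\gamma};\Omega\big]\le4C_3\,E\big[q^{-\gamma};\Omega^c\big].$$
Let $z=(K-|Y|^2)_+/\sqrt K$. On $\Omega^c$, Lemma S.2 gives
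$$\log\frac1q\le\log\frac1{\varepsilon_0}+\frac{2C_2(1+z^2)}{\varepsilon_0^2}.$$
Since $P(z>t)\le e^{-t^2/4}$, we have $Ee^{z^2/8}\le2$. Hence $E[q^{-\gamma};\Omega^c]$ is bounded by a constant depending only on $L$, and so is $E(q+\alpha)^{-\gamma}$. Markov's inequality and (S.3) complete the proof.

*Proof of Part (2).* Take $\nu$ to be the point mass at $\eta$. By (2.3), $b$ is distributed as $\chi^2_{K-2}/|Y-\eta|^2$ conditioned on $b<1$. As $|\eta|\to\infty$, the posterior therefore converges weakly to $N(Y,I_K)$. Under this limit,
$$|\theta-2Y|^2=2K+O_P(\sqrt K),\qquad|2Y|^2=4K+O_P(\sqrt K).$$
Choose $\zeta>2$ with $L^2\zeta<4$. Let $|\eta|\to\infty$ and then $K\to\infty$. With probability tending to one, $\mathbb B(2Y,\sqrt{\zeta K})$ has posterior mass above $1-\alpha$, while its enlargement by $L$ misses $\theta_0=0$. $\square$

## S.2. Proofs in Section 2.2

Again $\theta_0=0$, and we write $D_\eta=|Y-\eta|^2$.

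**Proof of Proposition 2.2.** If $\Delta\ge K$, the claim follows from $\langle D\rangle\le K$. Assume $\Delta<K$, and let $\mathcal L(\eta,t)=\phi_{1+t}(Y-\eta)/\phi_1(Y)$.

For $t\le1/K$ we have $\mathcal L\ge e^{-1/2+Y\cdot\eta-|\eta|^2/2}$. Restrict further to $|\eta|^2\le\Delta$ and apply Jensen's inequality. This shows that $\iint\mathcal L\,d\nu\,dt\ge e^{-4\Delta}$ with probability tending to one.

Let $t_0=e^{12}$ and let $C$ be large. The integral of $\mathcal L$ over each of the following sets is $o_P(e^{-4\Delta})$.

(a) $\{t>t_0\}$. Here $\mathcal L\le e^{|Y|^2/2}(1+t)^{-K/2}$.

(b) $\{t\le t_0,\ \eta\notin\Theta\}$. The expected integral is at most $t_0e^{-5\Delta}$.

(c) $\{t\le t_0,\ \eta\in\Theta,\ |\eta|^2>C\Delta\}$. Consider the event that $Y\cdot c\le|c|^2/2$ for every center $c$ of the covering with $|c|^2\ge16\Delta$. Under the truth it has probability at least $1-e^{-\Delta}$. Under $N(\eta,(1+t)I_K)$ it has probability at most $e^{-5\Delta}$, because a center $c$ within $\sqrt\Delta$ of $\eta$ has $\eta\cdot c\ge\frac34|c|^2$. The expected integral on this event is thus at most $t_0e^{-5\Delta}$.

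(d) $\{t\le t_0,\ D_\eta>|Y|^2+C\Delta\}$. Since $\log b\le-(1-b)-(1-b)^2/2$,
$$\mathcal L\le\exp\Big\{\frac{(|Y|^2-K)^2}{4K}-\frac{C\Delta}{2(1+t_0)}\Big\}.$$

Thus a posterior draw satisfies $|\eta|^2\le C\Delta$ and $D_\eta\le D':=\max(K,|Y|^2+C\Delta)$ with probability tending to one. By (2.3), the law of $b$ given $\eta$ is stochastically decreasing in $D_\eta$. At the value $D'$ it is the law of $\chi^2_{K-2}/D'$, conditioned on an event of probability at least $1/2$. Hence $K(1-b)=O_P(\Delta+\sqrt K)$. The conditional law of $\theta$ in (2.3) gives the result. $\square$

**Proof of Proposition 2.3.** Let $k=\lfloor K^{3/20}\rfloor$, and let $\nu_K$ be uniform on $\{\pm K^{2/5}\}^k\times\{0\}^{K-k}$. Let $\eta^*$ be the atom whose signs agree with those of $Y_1,\dots,Y_k$. With probability tending to one,
$$\min_{i\le k}|Y_i|\ge K^{-1/5},\qquad Y\cdot\eta^*\asymp K^{11/20},\qquad D_\eta-K\asymp K^{19/20}\text{ for all atoms }\eta.$$
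By (2.3), the posterior probability of $b<1/2$ is then exponentially small in $K$. Given $b\ge1/2$, each sign of $\eta$ differs from that of $\eta^*$ with probability at most $e^{-K^{1/5}}$. Since $\langle D\rangle\le K$, conditioning on $\eta=\eta^*$ changes posterior probabilities and the posterior mean $\hat\theta$ by $o(1/K)$.

Given $\eta=\eta^*$, the variable $b$ has mean $\bar b=K/D_{\eta^*}+O(1/K)$, which tends to one, and standard deviation $O(K^{-1/2})$. Hence
$$|\hat\theta|^2=\bar b|\eta^*|^2+(1-\bar b)\big(|Y|^2-\bar bD_{\eta^*}\big)+o(1)=\bar b|\eta^*|^2+O_P(\sqrt K).$$
On the other hand, a posterior draw satisfies
$$|\theta-\hat\theta|^2=(1-\bar b)K+O_P(\sqrt K)=\bar b\big(|\eta^*|^2-2Y\cdot\eta^*\big)+O_P(\sqrt K).$$
The squared credible radius therefore falls short of $|\hat\theta-\theta_0|^2$ by an amount of order $K^{11/20}$. $\square$

## S.3. Proofs in Section 3

The constants are
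$$c_0=\frac{\kappa^2}{32},\qquad\lambda=2+C_0+\frac3{c_0},\qquad C_1=\frac{409\lambda}{c_0},\qquad M=\frac{200\lambda C_1}{c_0}. \tag{S.10}$$
For a given $\xi$, write $R=R(\xi)$, $\rho=\rho(\mu)$, $d=|\eta-f_0|$ and
$$S=S(\xi)=d^2+J.$$
By (3.1),
$$R=\mathrm{KL}(\nu_\xi\|\nu)+\tfrac12\int|f-\xi|^2d\nu_\xi\ge\mathrm{KL}(\nu_\xi\|\nu)+\tfrac12\int|f-\eta|^2d\nu_\xi. \tag{S.11}$$
Since $\dot A$ is 1-Lipschitz, it follows that $|\mu-\dot A(\eta)|^2\le2R$. Also $\eta\in\mathcal I^n$, so $\kappa d\le|\dot A(\eta)-\mu_0|\le d$. Thus
$$\tfrac12\kappa^2d^2-2R\le|\mu-\mu_0|^2\le2d^2+4R. \tag{S.12}$$
With $\epsilon=Y-\mu_0$, Taylor's formula gives
$$\tfrac12\kappa d^2\le\ell(f_0)-\ell(\eta)+\epsilon\cdot(\eta-f_0)\le\tfrac12d^2. \tag{S.13}$$

**Proof of Lemma 3.2.** The product of the likelihood $e^{\ell(\eta+v)}$ and the second factor of (3.4) equals $e^{\ell(\eta)+(Y-\mu)\cdot v}$. Moreover,
$$e^{(Y-\mu)\cdot v}N(0,aP)(dv)=e^{a|P(Y-\mu)|^2/2}\,N\big(aP(Y-\mu),aP\big)(dv).$$
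Since $|P(Y-\mu)|^2+\Gamma=T$, the stated formulas follow.

By (S.12), $T\le2|Y|^2+4|\mu_0|^2+8d^2+(16+\lambda)J$. Together with (S.13) and $a<1/M$, this shows that the exponent in the lemma is bounded above in $(\xi,a)$. The posterior is therefore proper. $\square$

## S.4. Proofs in Section 4.1

**Lemma S.3.** *For every $\xi$, $S(\xi)\ge\mathcal O/9$. Moreover, $\int S\,d\nu_{f_0}\le136\,\mathcal O$.*

*Proof.* Write $R_0=R(f_0)$ and $\rho_0=\rho(\mu_0)$. The variational formula with $Q=\nu_\xi$, together with (S.11), gives $R_0\le R+d^2/2$. The Lipschitz property of $\sqrt\rho$ and (S.12) give
$$\rho_0\le2\rho+4d^2+8R,\qquad\rho\le2\rho_0+4d^2+8R.$$
The first claim follows by adding the bounds on $R_0$ and $\rho_0$.

The variational formula with $Q=\nu_{f_0}$ gives $R\le2R_0+|\xi-f_0|^2$. Since $|\eta-\xi|^2\le2R$, we also have $d^2\le4R+2|\xi-f_0|^2$. Now $\int|\xi-f_0|^2\,\nu_{f_0}(d\xi)\le2R_0$. The $\nu_{f_0}$-integrals of $R$, $d^2$ and $\rho$ are therefore at most $4R_0$, $20R_0$ and $2\rho_0+112R_0$, respectively. $\square$

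**Lemma S.4.** *Under Condition (S)(i), with probability at least $1-\delta$, the following hold for all $\xi$:*
$$2c_0S\le\ell(f_0)-\ell(\eta)+\lambda J\le2\lambda S,\qquad2c_0S\le T\le3\lambda S. \tag{S.14}$$

*Proof.* Since $\ddot A\le1$ on $\mathbb R$, we have $Ee^{u\cdot\epsilon}\le e^{|u|^2/2}$ for all $u\in\mathbb R^n$. Let $G$ be a measurable map with $|G(f)|\le|f-f_0|$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-x}$,
$$\int\exp\big\{\pm c_0\,\epsilon\cdot G(f)-\tfrac12c_0^2|f-f_0|^2\big\}\,\nu(df)\le e^x$$
for both signs. On this event, apply the variational formula with $Q=\nu_\xi$, and use (S.11) and $x\le\rho$. For all $\xi$ we obtain
$$\Big|\epsilon\cdot\int G\,d\nu_\xi\Big|\le\frac{c_0d^2}2+\frac J{c_0}. \tag{S.15}$$

We apply (S.15) to $G(f)=f-f_0$, and to $G(f)=P(\dot A(f)-\mu_0)$ for each $P\in\mathcal P$. We also apply the Hanson–Wright inequality to each $P\in\mathcal P$. The total exceptional probability is at most $(2+4|\mathcal P|)e^{-x}\le\delta$. The first part of (S.14) now follows from (S.13).

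For the second part, expand (3.5):
$$\begin{aligned}T-\lambda J-|P\mu_0-\mu|^2={}&\big(|P\epsilon|^2-E|P\epsilon|^2\big)-2\epsilon\cdot P(\mu-\mu_0)\\&+\sum_iP_{ii}\big(\ddot A(f_{0i})-\ddot A(\eta_i)\big).\end{aligned}$$
By (3.3), the first term on the right is at most $C_0J$ in absolute value. By (S.15), the second is at most $c_0d^2+2J/c_0$. By the Cauchy–Schwarz inequality and (3.3), the third is at most $d\sqrt\rho\le c_0d^2+J/c_0$. Hence
$$\big|T-\lambda J-|P\mu_0-\mu|^2\big|\le2c_0d^2+(\lambda-2)J.$$
Condition (S)(i) with $g=\mu$ gives
$$\tfrac14|\mu-\mu_0|^2-\rho\le|P\mu_0-\mu|^2\le\tfrac52|\mu-\mu_0|^2+2\rho.$$
By (S.12), $|P\mu_0-\mu|^2$ thus lies between $4c_0d^2-J$ and $5d^2+10J$. We conclude that $2c_0d^2+J\le T\le6d^2+(2\lambda+8)J$, which implies the claim. $\square$

**Proof of Theorem 4.1.** We work on the event of Lemma S.4, and write $\langle\cdot\rangle$ for posterior expectation.

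*Step 1: the posterior of $\xi$.* Put
$$W(\xi)=M\int_0^{1/M}e^{aT/2-Ka^2/(4M)}\,da.$$
By (S.14), $W\le e^{T/(2M)}\le e^{c_0S}$. For a lower bound, use $T\ge0$ and restrict the integral to $a\le1/(M\sqrt K)$. This gives
$$W\ge e^{-1}K^{-1/2}\ge e^{-\sqrt K}\ge e^{-S}.$$
By Lemma 3.2, the posterior of $\xi$ is proportional to $e^{-\Psi}d\nu$, where
$$\Psi=\ell(f_0)-\ell(\eta)+\lambda J-\log W,\qquad c_0S\le\Psi\le3\lambda S.$$
Apply the variational formula with $Q=\nu_{f_0}$, and then Lemma S.3:
$$\langle\Psi\rangle\le-\log\int e^{-\Psi}d\nu\le408\lambda\mathcal O+R(f_0)\le c_0C_1\mathcal O.$$
Since $\mathcal O\ge x$, it follows that
$$\langle S\rangle\le C_1\mathcal O,\qquad\Pi(S>2C_1\mathcal O\,|\,Y)\le e^{-c_0C_1\mathcal O}\le e^{-x}. \tag{S.16}$$

*Step 2: the error of the center.* Let $\bar a=MT/K>0$. Given $\xi$, the variable $a$ is stochastically smaller than $N(\bar a,2M/K)$ conditioned to be positive. Its conditional mean is therefore at most $\bar a+\sqrt{2M/K}$. Since $a<1/M$,
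$$\langle a^2K\,|\,\xi\rangle\le T+\sqrt K\le4\lambda S,\qquad a^2T\le S.$$
Let $m=\eta+aP(Y-\mu)$ be the conditional mean of $f$. By (3.5), $|P(Y-\mu)|^2\le T+K$. Hence
$$|m-f_0|^2\le2d^2+2a^2(T+K). \tag{S.17}$$
Jensen's inequality and (S.16) now give
$$|\hat f-f_0|^2\le\langle|m-f_0|^2\rangle\le9\lambda\langle S\rangle\le9\lambda C_1\mathcal O. \tag{S.18}$$

*Step 3: the radius.* Consider any $\xi$ with $S\le2C_1\mathcal O$. By (S.12), $|\mu-\mu_0|^2\le4S\le M\mathcal O$. Condition (S)(ii) then gives $K\ge M^3\mathcal O$, and therefore
$$\bar a\le6\lambda C_1/M^2\le1/(2M).$$
The interval $[\bar a/2,3\bar a/2]$ thus lies inside $(0,1/M)$, and truncation only increases its probability. Since $T\ge2c_0\sqrt{Kx}$,
$$\Pi\big(|a-\bar a|>\bar a/2\,\big|\,\xi,Y\big)\le2e^{-MT^2/(16K)}\le2e^{-x}.$$

Given $(\xi,a)$, we have $|f-m|^2\sim a\chi_K^2$. Since $K\ge16x$, Anderson's inequality and the chi-square tails show that
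$$|f-\hat f|^2\ge aK/2\quad\text{and}\quad|f-m|^2\le2aK$$
with conditional probability at least $1-2e^{-x}$.

By (S.16), all these events hold together with posterior probability at least $1-5e^{-x}>1-\delta$. When they do, (S.14), Lemma S.3 and (S.18) give
$$|f-\hat f|^2\ge\frac{MT}4\ge\frac{c_0M}{18}\,\mathcal O>9\lambda C_1\mathcal O\ge|\hat f-f_0|^2.$$
On the same events, $aK\le\frac32MT\le9\lambda C_1M\mathcal O$. By (S.17), (S.18) and the triangle inequality, $|f-\hat f|^2\le C\mathcal O$ with $C$ depending only on $\kappa$.

Every posterior quantile of $|f-\hat f|^2$ at a level in $[\delta,1-\delta]$ therefore lies between $|\hat f-f_0|^2$ and $C\mathcal O$. This is (4.1). $\square$

## S.5. Proofs in Section 4.2

**Proof of Corollary 4.2.** Condition (S)(i) holds because $P^\perp=0$. Condition (S)(ii) holds if $R(f_0)\le n/(2M^3)$ and $n$ is large, since $\rho\asymp\sqrt{n\log n}$. Theorem 4.1 applies. $\square$

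From now on, constants may depend on $s,s_0,B,b_0,\kappa$ and $\kappa_3$.

**Lemma S.5.** *For the base prior $(\nu+\nu_*)/2$ and $f_0\in\mathcal F_s(B)$, we have $R(f_0)\le Cn^{1/(2s+1)}$.*

*Proof.* Fix an integer $p>s$ and a dyadic $k\le n$ with $k\asymp n^{1/(2s+1)}$. For $g=\sum_j(k/j)^pZ_je_j$,
$$-\log Ee^{-|g-\mu_0|^2/2}=\frac12\sum_j\log\big(1+(k/j)^{2p}\big)+\frac12\sum_j\frac{(\mu_0\cdot e_j)^2}{1+(k/j)^{2p}}.$$
The first sum is at most $k\int_0^\infty\log(1+u^{-2p})\,du\le Ck$. Summing over dyadic blocks and using $p>s$, the second is at most $Cnk^{-2s}$.

After clipping and applying $\dot A^{-1}$, we have $|f-f_0|\le|g-\mu_0|/\kappa$. By Jensen's inequality, this multiplies the bound by at most $\kappa^{-2}$. The mixing weights add $\log(2^{p+2}k)$. $\square$

**Proof of Corollary 4.3.** Since $K\le n^{2/3}$, we have $\sum_i(P_K)_{ii}^2\le b_0K^2/n\le b_0\sqrt K$. Hence $\rho\asymp\sqrt{K\log n}$.

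On $\mathcal F_{s_0}(B)$, for large $n$,
$$|P_K^\perp\mu_0|^2\le BnK^{-2s_0}\le C\sqrt K\le\rho.$$
By Lemma S.5, $\mathcal O\le C(n^{1/(2s_0+1)}+\sqrt{K\log n})=o(K)$. Thus Condition (S) holds uniformly, and Theorem 4.1 applies. The last assertion follows from Lemma S.5, because $s/(2s+1)<2s_0/(4s_0+1)$ for $s<2s_0$. $\square$

**Proof of Corollary 4.4.** Each function $g\mapsto(k+|P_k^\perp g|^2)^{1/2}$ is 1-Lipschitz, and hence so is $\sqrt\rho$. For large $n$ the projection $P_g$ is well defined, and Assumption A2 holds.

Put $k_*=n^{1/(2s+1)}$. For $f_0\in\mathcal G_s(B)$, Lemma S.5 and the definition of $\rho$ give $\mathcal O\le Ck_*$. The choice of $P_g$ gives
$$K_g\ge c\min\big\{\rho(g)^2/x,\ \sqrt{n\rho(g)},\ n\big\}.$$
Since $\rho(g)\ge x^2$, there is a sequence $\omega_n\to\infty$ such that
$$K_g\ge\omega_n\min\{\rho(g),k_*\}\qquad\text{for all }g.$$

If $\rho(g)\ge k_*$, then $K_g\ge\omega_nk_*$ and $|P_g^\perp\mu_0|^2\le B\omega_n^{-2s}k_*$. Both parts of Condition (S) then hold at $g$ for large $n$.

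If $\rho(g)<k_*$, let $k$ attain the minimum in the definition of $\rho(g)$. Then $k\le\rho(g)<k_*$, and self-similarity gives
$$B^{-1}n\rho(g)^{-2s}\le|P_k^\perp\mu_0|^2\le2|g-\mu_0|^2+2\rho(g). \tag{S.19}$$
Consequently
$$|P_g^\perp\mu_0|^2\le Bn\big(\omega_n\rho(g)\big)^{-2s}\le2B^2\omega_n^{-2s}\big(|g-\mu_0|^2+\rho(g)\big),$$
which proves (S)(i) for large $n$. If in addition $|g-\mu_0|^2\le M\mathcal O$, the right side of (S.19) is at most $Ck_*$. This forces $\rho(g)\ge ck_*$, so that $K_g\ge c\,\omega_nk_*\ge M^3\mathcal O$ for large $n$. This proves (S)(ii).

Theorem 4.1 now gives $f_0\in C_n(\alpha)$ and $r_n(\alpha)^2\le Ck_*/n$ with probability at least $1-1/n$. $\square$
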